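# Nearly Instance-Optimal Sampling of PageRank Spanning Forests on Undirected Graphs: A Truncated Resistance Based Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized PageRank (PPR) values with decay factor α can be estimated from random rooted spanning forests. We ask how much work is necessary to draw k independent forests of a given graph. We answer this for every simple, unweighted, undirected graph given by unsorted adjacency lists, and every α ≤ 1/2. Up to polylogarithmic factors, the answer is

$$\Gamma=kn+\min_{o}\sum_{v}d_v\min\{1,\;kR(v,o)\},$$

where R is effective resistance in the PageRank network. We give a sampler with total variation error δ and expected time Γ·polylog(nk/(αδ)). Conversely, a sampler with error at most 1/8 on all graphs needs Ω(Γ) expected time on every single graph. Over graphs with n nodes and O(m) edges, the worst case of Γ is Θ(kn + min{m, n√(k/α)}). On some graphs Γ is smaller by a factor Ω(n) than both the number of edges and the cost of loop-erased walks. The characterization extends to uniform spanning trees.

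**KEYWORDS.** Personalized PageRank; Spanning Forest; Instance Optimality

## 1 INTRODUCTION

Let G be a graph with n nodes and m edges. The PPR value π(s,t) is the probability that a walk from s, which halts at each step with probability α, halts at t. It is also the probability that s has root t in a suitable random spanning forest [5, 15]. Liao, Li, Dai and Wang [15] use such forests to answer PPR queries and store O(log n) of them as an index. They draw each forest by Wilson's loop-erased walks [23], in expected time τ = α⁻¹∑ᵥπ(v,v). They observe that τ grows slowly as α decreases when the walk spectrum is concentrated near zero.

However, τ is the cost of one algorithm, and it need not be the cost of the forest. One can instead read the whole graph and draw k forests in time Õ(m + kn) [1, 2]. Walks are slow on sparse regions that trap them, and reading is slow on dense regions. A graph may contain both. This raises our question: *on a given graph, what is the least work with which any correct algorithm can draw k PageRank forests?*

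The answer comes from the edges that a sampler has not read. Before skipping most of the list of a node v, it must be confident that the list hides no edge which the forests would use. An edge from v to a central node o would be used with probability of order min{1, kR(v,o)}. We prove that, in total, this fraction of the lists must be read, and that reading it is enough. Our contributions are as follows, all for simple unweighted undirected graphs and α ≤ 1/2.

**A lower bound for every graph.** Every sampler with error at most 1/8 takes Ω(Γ) expected time on each input, whatever the order of its adjacency lists (Theorem 3.5). This includes samplers designed for that particular input, provided they remain correct on the others.

**Matching algorithms.** We give a sampler with error δ and expected time Õ(Γ), which needs no prior information about the graph (Theorem 4.4). An exact sampler needs only O(Γ) expected queries, although its running time can be larger (Theorem 4.1).

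**The dependence on α.** One forest costs Õ(min{m, n/√α}), which is optimal in the worst case up to polylogarithmic factors. The better of the two earlier bounds can be Ω(min{n², nα^(−2/3)}) on connected graphs. For k ≥ 1/α, each forest costs Õ(n) on every graph (Section 5).

## 2 PRELIMINARIES

Let G = (V,E) be simple, unweighted and undirected, with no isolated nodes. Write d_v for the degree of v, N(v) for its neighbors, and N[v] = N(v) ∪ {v}. Let D, L and P be the degree, Laplacian and transition matrices. Fix α ∈ (0,1/2] and put β = α/(1−α) ≤ 1.

The *PageRank forest* is the random rooted spanning forest whose probability is proportional to the product of βd_u over its roots u. Form the *PageRank network* G⁺ by adding a node z and a *root edge* vz of weight βd_v for each v. Edges of G have weight 1, and w_e denotes the weight of e. The PageRank forest is then the weighted random spanning tree of G⁺, oriented toward z. Call its law μ.

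The Laplacian of G⁺ grounded at z is M = L + βD. Let R be effective resistance in G⁺. Since π(u,v) = βd_v M⁻¹(u,v), we have

$$d_vR(v,z)=(1-\alpha)\sum_{j\ge0}(1-\alpha)^jP^j(v,v),\qquad \sum_v d_vR(v,z)=(1-\alpha)\tau. \tag{1}$$

An algorithm can query a degree or the i-th entry of an adjacency list. The lists are in arbitrary order. Queries, arithmetic operations and elementary random choices cost one unit. Õ hides powers of log(nk/(αδ)).

**Definition 2.1.** (δ-sampler) A δ-sampler outputs k parent arrays. On every input, their joint law is within total variation distance δ of k independent PageRank forests.

We use the following known results.

**(F1) Electrical networks [17].** The determinant of M is the total weight of the spanning trees of G⁺. An edge e lies in the random tree with probability w_eR(e), and these probabilities sum to n. Resistance is a metric, and it does not increase when weights increase. If h(x) − h(y) = 1, then R(x,y) is at least the reciprocal of the energy ∑_{ab} w_{ab}(h(a) − h(b))².

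**(F2) Wilson's algorithm [18, 23].** Run from any fixed root o, it samples the weighted random spanning tree exactly. The expected number of steps out of v is R(v,o) times the weighted degree of v.

**(F3) Stochastic covering [10, 19].** Let T be a weighted random spanning tree of a multigraph, and suppose 0 < Pr(e ∈ T) < 1. The laws of T given e ∈ T and given e ∉ T can be coupled so that the two trees differ by one edge exchange.

**(F4) Sparsification [21, 22].** Suppose λ_e ≥ Kw_eR(e) for all edges of G⁺. Let H contain, independently for each e, Poisson(λ_e) copies of e, each of weight w_e/λ_e. Its grounded Laplacian satisfies M/2 ⪯ M_H ⪯ 2M, except with probability 2n·e^(−K/8). This is the matrix Chernoff bound, with Poisson variables taken as limits of Bernoulli sums.

**(F5) Resistance estimates [21].** For a connected graph with h edges and weight ratio U, one can build a data structure in time h·polylog(hU/η). With probability at least 1 − η, it returns for all pairs a value between the resistance and twice the resistance, in polylogarithmic time per pair.

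**(F6) Explicit graphs [1].** A weighted random spanning tree of a graph with h edges can be sampled to total variation error η in time O(h log h log(h/η)).

## 3 TRUNCATED RESISTANCE THEOREMS

### 3.1 The complexity measure

**Definition 3.1.** (Truncated resistance) Put

$$\sigma(x,y)=\min\{1,kR(x,y)\},\qquad \Phi(o)=\sum_{v\in V}d_v\,\sigma(v,o),$$

and let Φ* = min_{o∈V} Φ(o) and Γ = kn + Φ*.

By (F1), σ is a metric and

$$\sum_{uv\in E}\sigma(u,v)\le kn. \tag{2}$$

A nearly best center can be chosen from the degrees alone.

**LEMMA 3.2.** *If o is drawn with probability d_o/2m, then E[Φ(o)] ≤ 2Φ\*.*

*Proof.* Let o* attain Φ*. The triangle inequality gives Φ(o) ≤ Φ* + 2m·σ(o,o*). The last term has expectation Φ*. □

The next lemma shows that the neighbors of a center contribute little, however large their degrees are.

**LEMMA 3.3.** *For every o ∈ V, we have ∑_{u∈N(o)} d_u R(u,o) ≤ 2n.*

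*Proof.* For x ≠ o, let g(x,·) be the potential of a unit current from x to o, with g(x,o) = 0. Set g(o,·) = 0. Then g is symmetric, and 0 ≤ g(x,y) ≤ g(x,x) = R(x,o).

Apply Kirchhoff's law at a source u ∈ V∖{o}. The current on its root edge is nonnegative, so

$$d_uR(u,o)\le 1+\sum_{x\in N(u)}g(u,x)\le 1+\sum_{x\in V}g(x,u).$$

For each source x, the total current entering o is one. Edges of G have unit weight, so ∑_{u∈N(o)} g(x,u) ≤ 1. Summing the display over u ∈ N(o) gives at most d_o + n ≤ 2n. □

### 3.2 A lower bound for every graph

We first show that hidden edges appear in the output as soon as their truncated resistances add up to one.

**LEMMA 3.4.** *Obtain G′ from G by deleting some edges and inserting a set I of non-edges, without changing any degree. Suppose that ∑_{uv∈I} σ(u,v) ≥ 1, where σ is computed in G. Then, with probability at least 1/2, one of k independent PageRank forests of G′ contains an edge of I.*

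*Proof.* Remove the deleted edges from G⁺, keeping the weights of all root edges. The resulting grounded Laplacian M₋ satisfies 0 ≺ M₋ ⪯ M. Let B have a column e_u − e_v for each uv ∈ I. Degrees are unchanged, so the matrix of G′ is M₋ + BBᵀ. By (F1), one forest of G′ avoids I with probability

$$\frac{\det M_-}{\det(M_-+BB^{\top})}=\frac1{\det(\mathrm{Id}+B^{\top}M_-^{-1}B)}\le\frac1{1+\operatorname{tr}(B^{\top}M_-^{-1}B)}\le\frac1{1+x},$$

where x = ∑_{uv∈I} R(u,v). Since kx ≥ 1, all k forests avoid I with probability at most (1+x)^(−k) ≤ 1/(1+kx) ≤ 1/2. □

**THEOREM 3.5.** *Fix any G and any order of its lists. The expected number Q of list queries that a 1/8-sampler makes on this input satisfies*

$$Q\ge(\Phi^*-22kn)/160.$$

*Hence its expected time on this input is Ω(Γ). The sampler need only be correct on graphs with the same degrees as G, and only on connected ones if G is connected.*

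*Proof.* Since Φ* ≤ 2m, we may assume m ≥ 6n. Let ℓ_e be the probability that the sampler reads either list entry of the edge e. Then ∑_e ℓ_e ≤ Q. Fix a spanning tree of each component of G, and call the edges of these trees *protected*.

**Switches.** A *switch* (u,u′,v,v′) has four distinct nodes, unprotected edges uu′ and vv′, and non-edges uv and u′v′. It deletes the two edges and inserts the two non-edges, by overwriting four list entries in place. Degrees are preserved, and so is connectivity.

The *value* of the switch is σ(u,v) + σ(u′,v′). It lies in [1/n, 2], because R(u,v) ≥ 1/((1+β)d_u) ≥ 1/(2n). The switch is *cheap* if ℓ_{uu′} + ℓ_{vv′} is at most 1/16 of its value.

Collect cheap switches greedily, never deleting the same edge twice or inserting the same pair twice. Stop when the total value reaches 1 or when no cheap switch can be added.

**The total value stays below 1.** Otherwise it lies in [1,3). Apply all collected switches to obtain G′, and run the sampler on G and G′ with the same randomness. The two runs agree unless an entry of a deleted edge is read, which has probability less than 3/16.

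On G, the output contains an inserted pair with probability at most 1/8. On G′, Lemma 3.4 makes this probability at least 3/8. The difference is at least 1/4, a contradiction.

So the collection is maximal and has fewer than n switches. Call an edge *blocked* if it is protected or deleted. There are fewer than 3n ≤ m/2 blocked edges.

**Choosing a center.** By Markov's inequality and (2), there is an unblocked edge oo′ with

$$\ell_{oo'}\le 4Q/m,\qquad \sigma(o,o')\le 4kn/m. \tag{3}$$

Let Y consist of N[o] and all u for which uo is an inserted pair. The inserted pairs have total truncated resistance below 1, and degrees are below n. Lemma 3.3 therefore gives

$$\sum_{u\in Y}d_u\,\sigma(u,o)\le 2kn+n\le 3kn. \tag{4}$$

Define Y′ from o′ in the same way. It satisfies the same bound with o′ in place of o.

**Summing over edges.** Φ(o) is the sum of σ(u,o) over the 2m oriented edges (u,u′). Call such an edge *free* if it is unblocked, u ∉ Y and u′ ∉ Y′.

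For a free edge, (u,u′,o,o′) is a switch that conflicts with no collected switch. By maximality it is not cheap, so σ(u,o) < 16(ℓ_{uu′} + ℓ_{oo′}). By (3), free edges contribute at most 16(2Q + 8Q) = 160Q.

The remaining oriented edges fall into three groups.

- Blocked edges contribute at most 6n.
- Edges with u ∈ Y contribute at most 3kn, by (4).
- For edges with u′ ∈ Y′, use σ(u,o) ≤ σ(u,u′) + σ(u′,o′) + σ(o′,o). By (2), (4) and (3), they contribute at most 2kn + 3kn + 8kn.

Thus Φ* ≤ Φ(o) ≤ 160Q + 22kn. Writing the output takes Ω(kn) time, so the expected time is Ω(kn + Φ*). □

## 4 SAMPLING SPANNING FORESTS

### 4.1 An exact sampler with few queries

If only queries are counted, two changes to the loop-erased walk method suffice. We move its root from z to a random node, and we never read an entry twice.

**THEOREM 4.1.** *There is an exact sampler that makes at most n + 4Φ\* queries in expectation.*

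*Proof.* Query all degrees and draw o as in Lemma 3.2. Run Wilson's algorithm k times on G⁺ with root o, storing every entry read. Steps out of z need only the degrees. Reorient each tree toward z.

By (F2), the expected total number of steps out of v is at most 2k·d_vR(v,o). At most d_v entries of its list are ever read. So v causes at most 2d_vσ(v,o) expected list queries, and Lemma 3.2 completes the proof. □

This sampler may still walk for a long time on entries that it has stored. The rest of this section removes that cost.

### 4.2 Drawing a sparse subgraph without reading the graph

Let β′ ≥ β. Consider the PageRank network with parameter β′, whose resistances satisfy R′ ≤ R. A *C-estimate* for it is a function r on pairs of nodes, computable in Õ(1) time, with R′ ≤ r ≤ CR′.

Given r, a center o and a parameter K, put S = {v ∈ V : k·r(v,o) ≥ 1}. Call an edge *explicit* if it is a root edge or has an endpoint in S. Assign the rates

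$$\lambda_{uv}=\begin{cases}K\,w_{uv}\,r(u,v)&\text{if }uv\text{ is explicit},\\ K\,\bigl(r(u,o)+r(v,o)\bigr)&\text{otherwise}.\end{cases} \tag{5}$$

**LEMMA 4.2.** *Let r be a 16-estimate. Then λ_e ≥ Kw_eR′(e) for every edge. After Õ(n + Φ(o)) setup time, the multigraph H of (F4) can be drawn using Poisson(Λ) proposals of cost Õ(1) each, where*

$$Kn\le\Lambda\le16K\bigl(n+\Phi(o)/k\bigr).$$

*Proof.* The first claim follows from r ≥ R′ and the triangle inequality for R′.

Each v ∈ S has σ(v,o) ≥ 1/16, so the lists of S have total length at most 16Φ(o). Read them, and build a sampling table for the explicit edges. By (F1), their total rate is at most 16Kn.

Each v ∉ S makes proposals at rate K·d_v r(v,o). A proposal reads a uniformly random neighbor u of v, and keeps uv if u ∉ S. An edge that is not explicit then receives exactly its rate in (5), from its two endpoints together. Poisson splitting makes the counts of different edges independent.

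For v ∉ S we have k·r(v,o) < 1 and r(v,o) ≤ 16R(v,o). Hence k·r(v,o) ≤ 16σ(v,o), and these proposals have total rate at most 16KΦ(o)/k. Finally, Λ ≥ ∑_e λ_e ≥ Kn by (F1). □

### 4.3 From sparse subgraphs to the forest law

A random tree of H does not in general have law μ. We correct this by repeated resampling, using a Poisson version of the chain of Anari, Liu and Vuong [2].

Given a spanning tree T of G⁺, draw a fresh H. Add one copy of each e ∈ T, with weight w_e/λ_e, and call the result H + T. The next state is a weighted random spanning tree of H + T, read as a tree of G⁺.

**LEMMA 4.3.** *Suppose that λ_e ≥ Kw_eR(e) for all e, that K ≥ 16, and that 2n²e^(−K/8) ≤ 1/4. From any initial tree, the law after s steps is within total variation distance n·2^(−s) of μ.*

*Proof.* We first show that μ is stationary. Let T have law μ, and let N_e count the copies of e in H + T. The joint probability of (T,N) is

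$$\mu(T)\prod_{e\in T}\frac{N_e}{\lambda_e}\;\prod_e\frac{e^{-\lambda_e}\lambda_e^{N_e}}{N_e!}.$$

Given N, the law of T is therefore proportional to ∏_{e∈T} w_eN_e/λ_e. This is exactly the law of the next state.

For convergence we use path coupling [7], with distance |T₁∖T₂|. This is the shortest-path metric for edge exchanges, and it is at most n. Take adjacent trees T₁ = A + e and T₂ = A + f, and use the same H for both.

Suppose that M_H ⪰ M/2. Then H is connected. Let ν be the random tree law of H + A. By (F1), a random tree of H + A + e uses the added copy of e with probability at most

$$\frac{w_e}{\lambda_e}\cdot 2R(e)\le\frac2K.$$

Conditioned on not using that copy, it has law ν. Conditioned on using it, it can be coupled with ν at distance one, by (F3). So it can be coupled with ν at expected distance at most 2/K. The same holds for f, and identifying parallel copies does not increase distances.

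Using (F4) for the remaining choices of H, the next states can be coupled at expected distance at most 4/K + 2n²e^(−K/8) ≤ 1/2. Each step thus halves the transportation distance to μ, which bounds total variation distance. □

### 4.4 The proposed algorithm

It remains to obtain resistance estimates within the time budget. They are easy to compute when the root edges are heavy, so we halve those weights repeatedly, as in [12, 14]. Let G⁺_j be the network with parameter 2^jβ. For δ ∈ (0,1/2], set

$$J=\lceil\log_2(1/\beta)\rceil,\quad s=\lceil\log_2(4nk/\delta)\rceil,\quad \eta=\frac{\delta}{8nk(J+s)},\quad K=16+8\ln(2n^2/\eta).$$

**Algorithm 1: Truncated resistance sampling**

```
Input:  graph G, decay factor α, number of forests k, error δ
Output: k rooted spanning forests
1  Query all degrees; draw o with probability d_o/2m
2  r ← resistances in the star formed by the root edges of G⁺_J
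3  for j = J−1 down to 0 do
4      Draw H from G⁺_j by Lemma 4.2, using the estimate 2r
5      r ← twice the estimates that (F5) returns for H
6  Set up the rates (5) for G⁺, using r
7  for i = 1 to k do
8      T ← the set of all root edges
9      repeat s times
10         Draw a fresh H; T ← a random tree of H + T, by (F6)
11     Output T, oriented toward z
```

Both (F5) and (F6) are run with parameter η. A step limit, specified in the proof, guards against failed estimates.

**THEOREM 4.4.** *Algorithm 1 is a δ-sampler with expected running time Õ(Γ).*

*Proof.* Let M_j and R_j be the grounded Laplacian and the resistances of G⁺_j.

**Estimates.** Since 0 ⪯ L ⪯ 2D and 2^Jβ ≥ 1, we have 2^JβD ⪯ M_J ⪯ 3·2^JβD. Line 2 therefore gives a 3-estimate for G⁺_J.

Suppose r is an 8-estimate for G⁺_{j+1}. From M_j ⪯ M_{j+1} ⪯ 2M_j we get R_{j+1} ≤ R_j ≤ 2R_{j+1}. Thus 2r is a 16-estimate for G⁺_j, and Lemma 4.2 applies. By (F4), the resistances of H lie in [R_j/2, 2R_j], except with probability η. Line 5 then gives an 8-estimate for G⁺_j, except with further probability η.

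The calls to (F5) have weight ratio polynomial in n/α. Indeed, resistances between distinct nodes lie in [1/(3n), 2/β] at every level.

**Running time.** Call a run *good* if all these estimates succeed and every draw uses at most 2Λ proposals. Since Λ ≥ Kn, a draw with valid rates exceeds this limit with probability at most e^(−Λ/3) ≤ η. So a run is bad with probability at most (3J + ks)η.

In a good run, Lines 3–6 take Õ(n + Φ(o)) time. Each of the ks executions of Line 10 takes Õ(n + Φ(o)/k) time. The total is at most (kn + Φ(o))·p for a fixed polylogarithmic factor p.

Stop the algorithm after (kn + 2m)·p steps, and output arbitrary arrays if it has not finished. No good run is affected, since Φ(o) ≤ 2m. Bad runs have probability below 1/n, so they add Õ(kn) to the expected time. Lemma 3.2 now gives the bound Õ(Γ).

**Error.** Condition on any valid rates in Line 6. With exact tree sampling in Line 10, the k chains are independent. By Lemma 4.3, their joint output is within kn·2^(−s) ≤ δ/4 of k independent samples from μ. Using (F6) adds at most ksη, and bad runs add at most (3J + ks)η. The sum is less than δ. □

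## 5 APPLICATIONS

### 5.1 The worst-case dependence on α

**THEOREM 5.1.** *Every graph satisfies*

$$\Phi^*\le\min\{\,2m,\;\;2k\tau,\;\;2kn+4n\sqrt{k/\alpha}\,\}.$$

*Conversely, for n ≥ 4 and n ≤ m₀ ≤ n², some connected graph with n nodes and at most 2m₀ edges has Γ = Ω(kn + min{m₀, n√(k/α)}).*

*Proof.* The first upper bound holds because σ ≤ 1. For the others, choose o to minimize R(o,z). Then σ(v,o) ≤ 2σ(v,z), so

$$\Phi^*\le2\sum_v d_v\,\sigma(v,z).$$

By (1), this is at most 2kτ.

Next, P(v,v) = 0. The spectral theorem gives P^j(v,v) ≤ P²(v,v) for j ≥ 2. Hence (1) yields d_vR(v,z) ≤ 1 + P²(v,v)/α. For any threshold Δ,

$$\sum_{v:\,d_v>\Delta}P^2(v,v)\le\frac1\Delta\sum_v\sum_{u\in N(v)}\frac1{d_u}=\frac n\Delta.$$

Use σ ≤ 1 for nodes of degree at most Δ, and σ ≤ kR for the others. This gives

$$\sum_v d_v\,\sigma(v,z)\le n\Delta+kn+\frac{kn}{\alpha\Delta}.$$

Taking Δ = √(k/α) proves the third bound.

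For the converse, let d = ⌊min{m₀/n, √(k/α), n/2}⌋. If d = 1, a path suffices. Otherwise split the nodes into at least two cliques with sizes in [d,2d), and join them in a chain by single edges. There are at most nd + n ≤ 2m₀ edges.

The indicator of one clique has energy at most 2 + 4βd² ≤ 10k in G⁺. By (F1), σ(v,o) ≥ 1/10 whenever v and o lie in different cliques. For any o, there are at least n/3 such nodes v, each of degree at least d/2. Thus Φ* ≥ nd/60. □

**Sampling only the roots.** The estimators of [15] use only the root of each node. Theorem 3.5 concerns whole forests, but the worst-case bound survives for this smaller output.

Take at least two disjoint cliques of equal size d ≥ 2, with 2αd² ≤ k. Nodes in different cliques have σ = 1. Switch one pair of edges e, f from different cliques. By Lemma 3.4, some tree then meets two cliques with probability at least 1/2, and the root vectors reveal this event. The coupling in Theorem 3.5 forces ℓ_e + ℓ_f ≥ 1/4 for error 1/8. Averaging over such pairs gives Q ≥ m/8. This is Ω(n√(k/α)) when d is of order √(k/α).

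### 5.2 Comparison with existing solutions

By Theorems 4.4 and 5.1, the index of O(log n) forests in [15] can be built in expected time Õ(min{m, n/√α}). Any guarantee for exact forests carries over, with its failure probability increased by at most δ. Two connected examples show that neither earlier bound gives such results.

**A factor of n.** Attach a path on n/2 nodes to a clique on n/2 nodes, and let α = n⁻². Then m = Θ(n²). The function that is zero on the clique and at z, and rises linearly to one along the path, has energy O(1/n). So R(v,z) = Ω(n) on the far half of the path, and τ = Ω(n²). With o in the clique, all other clique nodes have R(v,o) ≤ 4/n. Hence Γ = O(n) for k = 1.

**A larger power of 1/α.** Let α = d⁻³ with 2 ≤ d ≤ n/8. Place a clique on half of the nodes. Attach to it a chain that alternates paths and cliques, each on Θ(d) nodes. Take the function that equals one on a small clique and falls linearly to zero along the adjacent paths. Its energy is O(1/d + βd²) = O(1/d). So Ω(n) nodes of degree Ω(d) have R(v,z) = Ω(d). This gives τ = Ω(nα^(−2/3)), while m = Θ(n²).

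### 5.3 Uniform spanning trees

**COROLLARY 5.2.** *Let G be connected, and define Γ₀ as Γ with the effective resistances of G itself. Then k independent uniform spanning trees can be sampled to error δ in expected time Γ₀·polylog(nk/δ). Every algorithm with error at most 1/8 on all connected graphs takes Ω(Γ₀) expected time on G.*

*Proof.* Run Algorithm 1 with β = δ/(2kn⁴) and error δ/2. By (F1), Γ ≤ Γ₀. Conditioned on having one root, the PageRank forest is a uniform spanning tree once its root is forgotten.

Let θ₂ ≤ … ≤ θ_n be the nonzero eigenvalues of D⁻¹L. The standard diameter bound gives θ₂ ≥ 1/(2mn) ≥ n⁻³. The expected number of additional roots is ∑_i β/(β+θ_i) ≤ βn⁴. So all k forests are trees, except with probability δ/2.

For the lower bound, repeat Section 3 with β = 0, grounding the Laplacian at a node of G. Equation (2) and Lemma 3.3 still hold. The protected spanning tree keeps M₋ positive definite and G′ connected. The proofs of Lemma 3.4 and Theorem 3.5 therefore apply unchanged. □

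On the first graph of Section 5.2, one tree costs Õ(n). By (F2), Wilson's algorithm takes Ω(n²) steps there from every root.

## 6 RELATED WORK

**Forest sampling.** Rooted random forests and their loop-erased sampler are surveyed in [5]. They are used for smoothing in [20] and for PPR in [15]. The running time of that sampler is studied in [9, 18], and [4] draws coupled forests for a range of parameters. Choosing a random root, as in Theorem 4.1, goes back to Wilson [23].

**Spanning tree sampling.** Anari et al. [1] give a nearly linear-time sampler for explicit graphs. The closest work to ours is that of Anari, Liu and Vuong [2]. They sample from overestimates of the edge marginals, and obtain Õ(n) time per tree after Õ(m) preprocessing. The resampling idea in Section 4.3 is theirs, and Poisson intermediate samples appear in [8]. We included a short contraction proof to cover rates that are never listed explicitly.

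Halving a regularizer to refine leverage estimates comes from [12, 14], and sublinear sparsification with additive error is studied in [13]. Our additions are the measure Γ, the single-center rates that attain it without reading the graph, and the matching lower bound on each input.

**PageRank lower bounds and instance optimality.** Bertram and Jensen [6] give tight worst-case and average-case bounds for estimating PPR values on undirected graphs. Bertram et al. [3] study instance optimality for a single PPR value on directed graphs. Altering edges that an algorithm rarely reads is a standard method, used for instance optimality of shortest paths in [11]. Edge switches are likewise standard in sublinear lower bounds [16]. These works concern estimating a number or finding a path. We know of no earlier graph-by-graph characterization of the cost of sampling spanning forests or trees.

## 7 CONCLUSION

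For simple unweighted undirected graphs in the adjacency-list model, and α ≤ 1/2, the cost of k PageRank forests is Γ on every input, up to polylogarithmic factors. In the worst case, the unavoidable dependence on the decay factor is the term n√(k/α), capped by the size of the graph.

The sampler that attains this time is approximate. Our exact sampler attains it only in the number of queries, and closing that gap remains open. The lower bound does not cover sorted lists or vertex-pair queries, and we do not treat weighted or directed inputs. We report no experiments, and the logarithmic factors have not been optimized.
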